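\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\li}[1]{{#1}^{*-1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Additivity of the inverse Legendre--Fenchel transform via sublevel sets,
with an application in probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L_1,\dots,L_n\colon(0,\infty)\to(-\infty,\infty]$ be functions, each finite
at some point, and let $H$ be their H\"older convolution. A theorem of Pinelis
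says that the generalized inverses of the Legendre--Fenchel transforms satisfy
$\li H=\li{L_1}+\dots+\li{L_n}$. A shorter proof is given, under the same
assumptions: the strict sublevel sets of $L_1^*,\dots,L_n^*$ add up exactly to
that of $H^*$, and one takes suprema. The change of variables used by Rio and
Pinelis is retained. The two-sided estimate of Pinelis's first proof is not
needed, nor are the auxiliary inverse and the one-sided limits of his second.
\end{abstract}

\tableofcontents

\section{Additivity of the sublevel sets of the Legendre--Fenchel transform and
of its inverse}

Throughout, $T$ stands for the half-line $(0,\infty)$, and
$\inf\emptyset=\infty$, $\sup\emptyset=-\infty$. With a function
$L\colon T\to[-\infty,\infty]$ one associates its Legendre--Fenchel transform
\[
  L^*(x):=\sup_{t\in T}\,[tx-L(t)],\qquad x\in\R,
\]
and the generalized inverse of that transform,
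\begin{equation}\label{eq:inv}
  \li L(u):=\inf\{L^*\ge u\}=\sup\{L^*<u\},\qquad u\in\R.
\end{equation}
Here $\{L^*<u\}$ means $\{x\in\R\colon L^*(x)<u\}$, and so on. The two
expressions in \eqref{eq:inv} agree because $L^*$ is nondecreasing.

Fix an integer $n\ge1$ and functions $L_1,\dots,L_n\colon T\to(-\infty,\infty]$.
Their \emph{H\"older convolution}, in the terminology of \cite{pinelis}, is the
function $H\colon T\to[-\infty,\infty]$ given by
\[
  H(t):=\inf_{\alpha\in\Sigma_n}\sum_{j=1}^n\alpha_jL_j(t/\alpha_j),
  \qquad
  \Sigma_n:=\{\alpha\in T^n\colon\alpha_1+\dots+\alpha_n=1\}.
\]
The result to be proved is \cite[Theorem~1.1]{pinelis}. It assumes no convexity
or regularity.

\begin{theorem}[Pinelis]\label{th:main}
If each of $L_1,\dots,L_n$ is finite at some point of $T$, then
\begin{equation}\label{eq:main}
  \li H(u)=\li{L_1}(u)+\dots+\li{L_n}(u)\qquad\text{for all }u\in\R.
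\end{equation}
\end{theorem}

The sum makes sense because none of its terms is $+\infty$: if $L_j(t)$ is
finite, then $L_j^*(x)\ge tx-L_j(t)\ge u$ for large $x$. The theorem will be read
off from the following splitting property.

\begin{proposition}\label{prop:split}
Let each of $L_1,\dots,L_n$ be finite at some point of $T$, and let $x,v\in\R$.
Then $H^*(x)\le v$ if and only if $x=x_1+\dots+x_n$ for some real
$x_1,\dots,x_n$ with $\max_jL_j^*(x_j)\le v$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Put $f_j(s):=s\,[v+L_j(1/s)]$ for $s\in T$. Solving $tx_j-L_j(t)\le v$ for $x_j$,
and $tx-\sum_j\alpha_jL_j(t/\alpha_j)\le v=\sum_j\alpha_jv$ for $x$, gives
\begin{alignat*}{2}
  L_j^*(x_j)\le v&\iff x_j\le f_j(1/t)
     &\quad&\text{for all }t\in T,\\
  H^*(x)\le v&\iff x\le\textstyle\sum_jf_j(\alpha_j/t)
     &\quad&\text{for all }t\in T,\ \alpha\in\Sigma_n.
\end{alignat*}
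Summing the first line over $j$ proves the ``if'' part. Conversely, let
$H^*(x)\le v$. The vectors $\alpha/t$ fill the orthant $T^n$, so the second line
gives $x\le\sum_jm_j$, where $m_j:=\inf f_j<\infty$. Hence every $m_j$ is real,
and one may take $x_j:=m_j$ for $j<n$ and $x_n:=x-\sum_{j<n}m_j\le m_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
To be less than $u$ is to be at most $v$ for some real $v<u$. So
Proposition~\ref{prop:split} yields
\begin{equation}\label{eq:sets}
  \{H^*<u\}=\{L_1^*<u\}+\dots+\{L_n^*<u\},
\end{equation}
with the Minkowski sum on the right. Taking suprema gives \eqref{eq:main}, by
\eqref{eq:inv}. (If one of the summands is empty, both sides of \eqref{eq:main}
equal $-\infty$.)
\end{proof}

The proof is now complete; nothing below is needed for it.

Two earlier proofs of Theorem~\ref{th:main} are known to me, both in
\cite{pinelis}. The first rests on the estimate
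\begin{equation}\label{eq:sandwich}
  \min_jL_j^*(x_j)\le H^*(x_1+\dots+x_n)\le\max_jL_j^*(x_j)
\end{equation}
of \cite[Proposition~1.2]{pinelis}. Its halves are proved separately, the lower
one by interchanging a supremum and a minimum. They give one inclusion for the
Minkowski sum of the sets $\{L_j^*\ge u\}$ and another for that of their
complements, and each inclusion gives one inequality in \eqref{eq:main}. Thus the
use of Minkowski sums, and the inclusion $\supseteq$ in \eqref{eq:sets}, are due
to Pinelis. Once that inclusion is seen to be an equality, the lower estimate and
the sums of superlevel sets can be dropped. For superlevel sets the corresponding
equality is false (Example~\ref{ex}).

The second proof, which follows Rio, is the closest to the present one. It
introduces another inverse, $\inf\{L^*>u\}$, establishes the formula
\begin{equation}\label{eq:rio}
  \inf\{L^*>u\}=\inf_{t\in T}\frac{u+L(t)}t,
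\end{equation}
and shows that the right-hand side is additive
\cite[Proposition~1.5 and (1.14)]{pinelis}. This is not yet
Theorem~\ref{th:main}, since \eqref{eq:rio} can differ from $\li L(u)$
(Example~\ref{ex}). A further result \cite[Proposition~1.4]{pinelis} identifies
$\li L$ with the left limit of the other inverse, and one then passes to the
limit in the sum.

The algebra in the proof of Proposition~\ref{prop:split} is that of Rio and
Pinelis: solving for $x$, changing variables, and minimizing term by term. The
simplification consists in recording its outcome as a splitting of the point $x$,
with no inverse taken until the last line. In that form the passage from $\le$ to
$<$ is immediate, so the second inverse, the proposition relating the two
inverses, and the limit all disappear. What is gained is the removal of these
steps from an argument that was already elementary.

\section{An application to probability}

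For completeness, here is how the quantile bound \cite[Corollary~2.2]{pinelis}
follows. The joint distribution of the summands is arbitrary.

\begin{corollary}[Rio, Pinelis]\label{cor}
Let $X_1,\dots,X_n$ be real-valued random variables on one probability space,
with sum $S$. Suppose that each function $L_j(t):=\ln\E e^{tX_j}$ is finite at
some $t\in T$. Then
\[
  \P\big(S>\li{L_1}(u)+\dots+\li{L_n}(u)\big)\le e^{-u}
  \qquad\text{for all }u\in\R.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor}]
H\"older's inequality with the exponents $1/\alpha_j$ gives
$\ln\E e^{tS}\le H(t)$ for $t\in T$. By Markov's inequality,
$\P(S\ge x)\le e^{-H^*(x)}$, and by \eqref{eq:inv} this is at most $e^{-u}$ for
every real $x>\li H(u)$. By Theorem~\ref{th:main},
$\li H(u)=\sum_j\li{L_j}(u)<\infty$. Now let $x$ decrease to this value.
\end{proof}

The following attributions are taken from \cite{pinelis}. Subadditivity of the
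inverse transform first appeared in Rio's \cite[Lemma~2.1]{rio94}, for $u>0$ and
two centered nondegenerate variables with exponential moments finite near $0$.
Formula \eqref{eq:rio}, under convexity and further conditions on $L$, is in
\cite[p.~159]{rio00}. The computation \cite[(1.14)]{pinelis} is modeled on a 2012
draft of the English translation of that book. The definition of $H$ for general
functions and the equality \eqref{eq:main} are from \cite{pinelis}.

\appendix
\section{Supplements}

Proposition~\ref{prop:split} also yields the central statements of the two
earlier proofs, together with an exact expression for $H^*$.

\begin{proposition}\label{prop:more}
Let each of $L_1,\dots,L_n\colon T\to(-\infty,\infty]$ be finite at some point.
\begin{enumerate}
\item[(a)] For every real $x$,
\[
  H^*(x)=\min\big\{\max_jL_j^*(x_j)\colon x_j\in\R,\ x_1+\dots+x_n=x\big\}.
\]
\item[(b)] The estimate \eqref{eq:sandwich} holds for all real $x_1,\dots,x_n$.
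\item[(c)] For every real $u$, one has $\inf\{H^*>u\}=\sum_j\inf\{L_j^*>u\}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:more}]
(a) Choose $t_j\in T$ with $L_j(t_j)<\infty$. Then $H(t)<\infty$ at
$t:=1/\sum_jt_j^{-1}$, as one sees by taking $\alpha_j=t/t_j$. So none of
$H^*,L_1^*,\dots,L_n^*$ takes the value $-\infty$. If $x=\sum_jx_j$ and
$v:=\max_jL_j^*(x_j)$, then $H^*(x)\le v$: this is trivial for $v=\infty$, and
otherwise follows from Proposition~\ref{prop:split}. If $H^*(x)=\infty$, every
splitting of $x$ therefore gives equality. If $H^*(x)$ is real, the same
proposition with $v:=H^*(x)$ supplies a splitting that does.

(b) The upper bound is contained in (a). For the lower one, let $y_1,\dots,y_n$
attain the minimum in (a) at $x:=\sum_jx_j$. Some index $k$ has $x_k\le y_k$, and
then $L_k^*(x_k)\le L_k^*(y_k)\le H^*(x)$.

(c) By Proposition~\ref{prop:split}, $\{H^*\le u\}=\sum_j\{L_j^*\le u\}$, and the
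summands are bounded above. Take suprema, noting that
$\sup\{L^*\le u\}=\inf\{L^*>u\}$ for every $L$.
\end{proof}

The right-hand side in (a), with an infimum in place of the minimum, is known as
the level sum of $L_1^*,\dots,L_n^*$. This operation, the fact that it adds
strict sublevel sets, and its duality theory for convex functions are classical;
see Seeger and Volle \cite{seeger-volle}. For convex functions, both the level
sum and a version of $H$ that allows zero weights already appear in Rockafellar's
book \cite[Theorem~5.8]{rockafellar}. No novelty is claimed for (a) in the convex
case, and no result of those works is used above.

The last item justifies two remarks made in comparing the proofs.

\begin{example}\label{ex}
Let $n=2$, $L_1(t)=0$ and $L_2(t)=t^2$. Then
$H(t)=\inf_{0<a<1}t^2/a=t^2$, so that $H^*(x)=L_2^*(x)=\max(x,0)^2/4$. Also,
$L_1^*(x)$ is $0$ for $x\le0$ and $\infty$ for $x>0$. Hence
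\[
  \{L_1^*\ge1\}+\{L_2^*\ge1\}=(0,\infty)+[2,\infty)=(2,\infty)
  \ne[2,\infty)=\{H^*\ge1\},
\]
so \eqref{eq:sets} fails with $\ge$ in place of $<$. Moreover,
$\li{L_2}(0)=-\infty$, whereas both sides of \eqref{eq:rio} equal $0$ for $L=L_2$
and $u=0$.
\end{example}

\end{document}
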